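\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\def\O{\Omega}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\E{\mathbb{E}}
\def\L{\mathcal{L}}
\def\ve{\varepsilon}
\def\Vis{\operatorname{Vis}}
\def\osc{\operatorname{osc}}

\begin{document}

\begin{center}
\textbf{SHARP REGULARITY OF DIRECTIONAL MINIMAL TIME FUNCTIONS WITH
CONNECTED TARGETS AND APPLICATIONS TO VISIBILITY PROBLEMS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small \textbf{Abstract.} In the plane, connectedness of the target alone
makes the directional minimal time function regular for almost every
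direction. We determine exactly which variation bounds it guarantees. For
nondecreasing $g$, the variation with gauge $u^2g(u)$ is finite for all
connected targets and almost all directions if and only if
$\int_0^1g(u)\,du/u<\infty$. In particular, finite $p$-variation is guaranteed
exactly for $p>2$. The function also has more than half a derivative in $L^1$.
As an application, almost all visible parts of a planar continuum of dimension
$d$ have dimension at most $\min\{(1+d)/2,\,3/2-c\}$, where $c>0$ is absolute.
This improves O'Neil's bound for every $d>1$. It also shows that the value
$3/2$, which is sharp for compact sets, cannot be approached by connected ones.}

\medskip
\noindent{\bf Key words.} Directional minimal time functions, connected
targets, $p$-variation, fractional Sobolev spaces, visible parts.

\section{Introduction and Preliminaries}

For a closed set $\O\subseteq\R^2$ and a unit vector $v$, consider the
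directional minimal time function and, where it is finite, the associated
projection:
\[
T_v(x;\O):=\inf\{s\geq0\mid x+sv\in\O\},\qquad \Pi_v(x;\O):=x+T_v(x;\O)v.
\]
Nam and Z\u{a}linescu \cite{nz} described the subgradients and the Lipschitz
behavior of $T_v$ through the normal cone to $\O$ at $\Pi_v(x;\O)$. Their aim
was to treat location problems with the objective
\begin{equation}\label{loc}
S(x):=\sum_{i=1}^nT_{v_i}(x;\O_i).
\end{equation}
For nonconvex targets, their continuity criteria require local assumptions on
$\O$, and their optimality conditions require Lipschitz continuity. In the
absence of such assumptions, the regularity available is lower semicontinuity.

Two examples explain why. If $f$ is any bounded lower semicontinuous function,
its epigraph is a connected target for which $T_{(0,1)}(x_1,x_2)=f(x_1)-x_2$
below the graph. So nothing more holds for a fixed direction. If $\O$ consists
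of a sequence of distinct points of a circle together with its limit, then
$T_v$ has infinitely many large jumps for every $v$. So a typical direction
does not help for a general target. We prove that a connected target and a
typical direction together give strong conclusions, however rough the target
is.

Write $T_v^M:=\min\{T_v,M\}$. Let $\O$ be closed with finitely many
components, and let $d$ be its Hausdorff dimension. For almost every $v$ and
all $M>0$ we obtain the following, with an absolute constant $c>0$.
\begin{itemize}
\item The function $T_v^M$ has finite $p$-variation for all $p>2$ on each
compact segment disjoint from $\O$. This fails for $p=2$, even for a Jordan
domain. Theorem \ref{main} gives the exact integral test for general gauges.
\item We have $T_v^M\in W^{1/2+c,1}_{\rm loc}(\R^2\setminus\O)$ (Theorem
\ref{sob}). Corollary \ref{high} extends this to targets in $\R^n$ whose plane
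sections have finitely many components on average.
\item The set $\Vis_v(\O):=\{\Pi_v(x;\O)\mid 0<T_v(x;\O)<\infty\}$ has
Hausdorff dimension at most $\min\{(1+d)/2,\,3/2-c\}$ (Theorem \ref{vis}).
\end{itemize}

For compact $\O$, the set $\Vis_v(\O)$ contains the visible part studied in
fractal geometry since \cite{jjmo}. After the bounds in \cite{o1,dab}, Orponen
and Rutar proved that visible parts of planar compact sets have dimension at
most $3/2$ in almost every direction; see \cite[Theorem 1.4]{o2}. Orponen
\cite{o2} showed by a disconnected example that $3/2$ is attained, and singled
out the connected and the Ahlfors regular cases as open. For the latter see
\cite{dab,lt}. For continua of dimension $d>1$, O'Neil \cite{on} obtained the
bound $\frac12+\sqrt{d-3/4}$ for the part visible from almost every point. Our
bound holds for viewpoints as well as for directions. It is strictly smaller
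than both $3/2$ and O'Neil's bound for every $d\in(1,2]$.

Connectedness is used only to conclude that a region enclosed by unobstructed
rays contains no part of the target. An observation of this kind also underlies
\cite{on}. We turn it into a convexity property in the space of lines. Several
other devices are borrowed. Passing from jump counts to variation is standard
in martingale theory \cite{lep}. The example in Section 3 is a relative of the
Perron tree \cite{per}, and we analyze it by the second moment method for
multiplicative cascades \cite{kp}. The count in Lemma \ref{two} is an
elementary case of the theory of forbidden submatrices \cite{fh}.

We recall the notions of regularity involved. For a real function $f$ on an
interval and a nondecreasing $\psi:[0,\infty)\to[0,\infty)$, the
$\psi$-variation is
\[
V_\psi(f):=\sup\Big\{\sum_i\psi(|f(b_{i+1})-f(b_i)|)\;\Big|\;b_0<b_1<\dots<b_k\Big\}.
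\]
The $p$-variation corresponds to $\psi(u)=u^p$. By $N_\lambda(f)$ we denote the
supremum of the number of nonoverlapping intervals $[b,b']$ with
$|f(b)-f(b')|>\lambda$, and we put $\osc(f;I):=\sup_If-\inf_If$. For $0<s<1$, a
locally integrable $f$ on an open subset of $\R^n$ belongs to
$W^{s,1}_{\rm loc}$ if $|f(x)-f(x')|\,|x-x'|^{-n-s}$ is locally integrable in
$(x,x')$.

Section 2 contains the geometric facts used everywhere else. Variation is
treated in Section 3 and fractional differentiability in Section 4. Section 5
deals with visible parts and with the objective (\ref{loc}).

Except in Corollary \ref{high}, targets are nonempty closed subsets of $\R^2$.
The letter $C$ denotes an absolute constant that may change from line to line,
and any dependence on parameters is shown by subscripts. Hausdorff dimension is
denoted by $\dim$, and Lebesgue measure by $|\cdot|$.

\section{General Properties}

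We write points of the plane as $(t,y)$. A \emph{line} is an affine function
$\ell(t)=at+b$. It is identified with $(a,b)$, and sets of lines are measured by
$da\,db$. For $I=[s,s+r]$, put $\|\ell\|_I:=\max_I|\ell|$, and call
$(\ell(s),\ell(s+r))$ the \emph{$I$-coordinates} of $\ell$. In these
coordinates $\|\cdot\|_I$ is the maximum norm, and area equals $r\,da\,db$.

\begin{Definition}{\rm Let $K\subseteq\R^2$ be a closed set on which $t$ is
bounded below, and let $\L$ be an open convex set of lines. Put
\[
\tau(\ell):=\inf\{t\mid (t,\ell(t))\in K\},\qquad
E_t:=\{\ell\in\L\mid\tau(\ell)>t\}.
\]
The pair $(K,\L)$ is a \emph{barrier} if it has the following wedge property.

\smallskip\noindent
(W) If $\ell_1,\ell_2\in E_s$ and $\ell_1(s)=\ell_2(s)$, then $K$ contains no
point $(t,y)$ with $t\leq s$ and with $y$ between $\ell_1(t)$ and $\ell_2(t)$.

\smallskip\noindent
A barrier is \emph{standard} if $\L=(-1,1)^2$ and $K\subseteq\{t\geq-1\}$. In
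that case we write $f_a(b):=\min\{\tau(a,b),M\}$, where $M\geq1$ is fixed.}
\end{Definition}

The infimum defining $\tau$ is attained when it is finite, $\tau$ is lower
semicontinuous, and the sets $E_t$ are open. A barrier remains a barrier if
$\L$ is replaced by an open convex subset. The same is true after a change of
variables $(t,y)\mapsto(\lambda t+t_0,\mu y+\ell_0(t))$ with $\lambda,\mu>0$.

A \emph{chart} for $\O$ is an affine coordinate system in which
$[-1,1]\times[-2,2]$ does not meet $\O$. In a chart, put
$\tau_\O(\ell):=\inf\{t\geq1\mid(t,\ell(t))\in\O\}$.

\begin{Proposition}\label{chart} Let $\O$ be connected and fix a chart.\\[1ex]
{\rm(1)} There is a standard barrier with $\tau\geq1$ such that $\tau=\tau_\O$
wherever $\tau_\O$ is finite.\\
{\rm(2)} For $|a|<1$, the set $\{b\in(-1,1)\mid\tau_\O(a,b)<\infty\}$ is a
union of at most two intervals.\\
{\rm(3)} There is a second standard barrier whose hitting function $\tau'$
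satisfies $\tau'(-b,a)=-1/\tau(a,b)$.
\end{Proposition}
Proof: (1) Let $t^*\leq\infty$ be the supremum of $t$ on $\O$, and take
\[
K:=\big(\O\cup\{t\geq t^*\}\big)\cap\{t\geq1\}.
\]
The assertions about $\tau$ are immediate, and (W) is trivial for $s<1$.
Suppose that $\ell_1,\ell_2\in E_s$ agree at $s\geq1$. Then $s<t^*$. The
boundary of the triangle formed by $\ell_1$, $\ell_2$ and $\{t=0\}$ misses
$\O$, and $\O$ has points with $t>s$. By connectedness the whole triangle
misses $\O$, which gives (W).

(2) Suppose that $b_1<b_2<b_3$, with $\tau_\O(a,\cdot)$ finite at $b_2$ and
infinite at $b_1$ and $b_3$. The half-strip $\{t\geq0,\ b_1\leq y-at\leq b_3\}$
meets $\O$ while its boundary does not, so it contains $\O$. Thus
$\tau_\O(a,b)=\infty$ for all $b\notin(b_1,b_3)$. This rules out three
components.

(3) The map $P(t,y):=(-1/t,y/t)$ is a diffeomorphism of $\{t>0\}$ onto
$\{t<0\}$. It preserves the order of abscissas and the order on vertical lines,
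and it sends the line $(a,b)$ to the line $(-b,a)$. Hence
$K':=P(K)\cup\{t\geq0\}$ has the required properties. $\hfill\square$
\medskip

Suppose that $\O$ has components $\O^1,\dots,\O^k$. A chart for $\O$ is a chart
for each of them. Let $f^i_a$ be the functions supplied by Proposition
\ref{chart}(1), and let $\chi^i_a$ be the characteristic function of
$\{b\mid\tau_{\O^i}(a,b)=\infty\}$. By (2), $\chi^i_a$ is a step function with
at most four jumps. Consider
\begin{equation}\label{range}
x=(t,y),\quad v=(1,a)/\lambda_a,\qquad |t|,|y|<1/4,\quad |a|<1/2,
\end{equation}
where $\lambda_a$ is the Euclidean length of the vector with coordinates
$(1,a)$. Given $M_0>0$, for all sufficiently large $M$ we have
\begin{equation}\label{rep}
T_v^{M_0}(x;\O)=\min\Big\{M_0,\ \lambda_a\Big(\min_{i\leq k}
\max\{f_a^i,M\chi^i_a\}(y-at)-t\Big)\Big\}.
\end{equation}
Countably many open sets of the form (\ref{range}) cover
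$(\R^2\setminus\O)\times S^1$. It therefore suffices to study barriers.

The sets $E_t$ can be very complicated. The next result places a simple set
between any two of them.

\begin{Proposition}\label{cells} Let $(K,\L)$ be a barrier and $I=[s,s+r]$.
Suppose that $\|\ell\|_I\leq D$ for all $\ell\in\L$. There is a countable family
of open convex sets of lines, called the cells of $I$, with the following
properties.\\[1ex]
{\rm(1)} The union $F_I$ of the cells satisfies $E_{s+r}\subseteq F_I\subseteq E_s$.\\
{\rm(2)} The intervals of slopes of the cells have total length at most $4D/r$.\\
{\rm(3)} For $0<w\leq D$, the boundaries of the cells meet at most $CD/w$
squares of a grid of side $w$ in the $I$-coordinates.
\end{Proposition}
Proof: Call two lines of $E_{s+r}$ adjacent if they agree at some point of $I$,
and consider the equivalence relation generated by adjacency. Lines sharing one
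$I$-coordinate are adjacent, so every coordinate square contained in $E_{s+r}$
lies in one class. The classes are therefore open and countable in number. We
define the cells as their convex hulls, which lie in $\L$.

Let $\ell$ belong to a cell and let $t\leq s$. The class contains lines $m,m'$
with $m(t)\leq\ell(t)\leq m'(t)$. Along a chain from $m$ to $m'$ we find two
adjacent lines whose values at $t$ enclose $\ell(t)$. By (W),
$(t,\ell(t))\notin K$. This proves (1).

Lines of different classes are strictly ordered on $I$. Moreover, two adjacent
lines lie on the same side of any line of another class. Hence, of any two
classes, one lies strictly below the other on $I$, and this passes to convex
hulls. In particular, the projections of the cells to either $I$-coordinate are
disjoint subintervals of $[-D,D]$. Since the slope of $\ell$ is
$(\ell(s+r)-\ell(s))/r$, we obtain (2). We also see that the diameters of the
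cells in $\|\cdot\|_I$ have sum at most $4D$.

The boundary of a convex set of diameter $\delta\geq w$ meets at most
$C\delta/w$ squares. Choose one point in each cell of diameter less than $w$.
These points are totally ordered in both coordinates simultaneously, so they lie
in at most $CD/w$ squares. This proves (3). $\hfill\square$
\medskip

We shall also need the fact that one blocked line forces many nearby lines to be
blocked soon afterwards.

\begin{Lemma}\label{bow} Let $(K,\L)$ be a barrier and let $m$ be a line with
$\tau(m)\leq s$. Suppose that $\L$ contains all lines $\ell$ with
$\|\ell-m\|_{[s,s+\rho]}\leq w$. Then those among them with
$\tau(\ell)\leq s+\rho$ have measure at least $w^2/\rho$.
\end{Lemma}
Proof: The affine functions $h$ with $0<h(s)<w$ and $-w<h(s+\rho)<0$ have
measure $w^2/\rho$. Each vanishes at some $s'\in(s,s+\rho)$. By (W), the lines
$m+h$ and $m-h$ cannot both belong to $E_{s'}$. $\hfill\square$

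\section{Variation Properties}

The following theorem identifies the variation bounds that connectedness
guarantees.

\begin{Theorem}\label{main} Let $\psi(u)=u^2g(u)$, where
$g:[0,\infty)\to[0,\infty)$ is nondecreasing.\\[1ex]
{\rm(1)} Suppose that $\int_0^1g(u)\,du/u<\infty$, and let $\O$ have finitely
many components. For almost every $v\in S^1$, each $T_v^M(\cdot;\O)$ has finite
$\psi$-variation on every compact segment disjoint from $\O$.\\[1ex]
{\rm(2)} Suppose that $\int_0^1g(u)\,du/u=\infty$. There is a closed Jordan
domain $\O$ such that, for almost every $v\in S^1$, the function $T_v(\cdot;\O)$
is bounded and has infinite $\psi$-variation on some compact segment disjoint
from $\O$.
\end{Theorem}

\subsection{The jump inequality}

\begin{Proposition}\label{jump} For a standard barrier and $\lambda>0$, the
function $a\mapsto N_\lambda(f_a)$ has a measurable majorant whose integral over
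$(-1,1)$ is at most $C_M\lambda^{-2}$.
\end{Proposition}
Proof: Put $r:=\lambda/2$. There are at most $(M+1)/r$ intervals
$I_j=[jr,(j+1)r]$ contained in $[-1,M]$. If $f_a(b')-f_a(b)>\lambda$, one of
them satisfies $f_a(b)\leq jr$ and $(j+1)r<f_a(b')$. By Proposition
\ref{cells}(1), the line $(a,b')$ lies in a cell $G$ of $I_j$, while $(a,b)$
does not. Thus the closed interval between $b$ and $b'$ contains an endpoint of
the interval $\{\beta\mid(a,\beta)\in G\}$. A point belongs to at most two
nonoverlapping intervals, so
\[
N_\lambda(f_a)\leq4\sum_j\#\{\mbox{cells of $I_j$ containing a line of slope }a\}.
\]
By Proposition \ref{cells}(2), each term of the sum has integral at most
$4(M+1)/r$. $\hfill\square$
\medskip

\noindent Proof of Theorem \ref{main}(1): Let $\mathcal V$ be the class of
bounded functions $f$ on bounded intervals with $V_\psi(kf)<\infty$ for every
$k\in\mathbb N$. Choose $j_0$ with $2^{1-j_0}\geq M+1$. Sorting increments by
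size gives
\[
V_\psi(kf_a)\leq\sum_{j\geq j_0}\psi(k2^{1-j})N_{2^{-j}}(f_a).
\]
By Proposition \ref{jump}, the right side has a majorant with integral at most
$C_Mk^2\sum_{j\geq j_0}g(k2^{1-j})<\infty$. Hence $f_a\in\mathcal V$ for almost
every $a$.

The class $\mathcal V$ contains affine functions and step functions. It is
stable under affine substitutions. It is also stable under linear combinations,
maxima and minima, because $\psi(u+u')\leq\psi(2u)+\psi(2u')$. On a compact
interval, membership in $\mathcal V$ is a local property: a partition has only
boundedly many intervals longer than a Lebesgue number of a given finite open
cover. The conclusion now follows from (\ref{rep}), applied to countably many
charts and to integer values of $M$. $\hfill\square$

\subsection{A Jordan domain with infinite variation}

We may replace $g$ by $\min\{g,1\}$. Thus, in this subsection, $g\leq1$ and
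$\int_0^1g(u)\,du/u=\infty$. We first study a branching process and then realize
it by a polygon.

Let $0<\Delta\leq1/6$. For $0<\kappa<1/4$ and $L=2^l$, define
\[
R_i:=\min\{1-\Delta,\ (1-4\kappa)\Delta L/i\},\qquad i=1,\dots,L.
\]
Let $R:=R_{\lceil LU\rceil}$, with $U$ uniform on $(0,1)$. This variable is
bounded by $\min\{1-\Delta,\Delta/U\}$ and tends to it as $\kappa\to0$ and
$L\to\infty$. The limit has second moment $2\Delta-3\Delta^2$. For each $\Delta$
we can therefore fix $\kappa$ and $L$ so that
\begin{equation}\label{mom}
2\Delta-4\Delta^2\leq\E R^2\leq2\Delta-3\Delta^2,\qquad
\E[R^2\log(1/R)]\leq\E R^{3/2}\leq3\Delta.
\end{equation}
Define random variables by $Z_0(\rho):=0$ and, in distribution,
\begin{equation}\label{rec}
Z_{n+1}(\rho)=Z_n'((1-\Delta)\rho)+\psi(R\rho)+Z_n''(R\rho).
\end{equation}
Here $Z_n'$ and $Z_n''$ are copies of $Z_n$, independent of each other and of $R$.

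\begin{Lemma}\label{prob} For every $\rho_0\in(0,1)$ there are $\Delta$ and $n$
such that $Z_n(\rho_0)\geq1$ with probability at least $1/224$.
\end{Lemma}
Proof: Write $I(f):=\int_\ve^{\rho_0}f(\rho)\,d\rho/\rho$. Choose $\ve>0$ with
$I(g)\geq20\rho_0^{-2}+3$, and then $\Delta\leq1/6$ with
$3\Delta\log(\rho_0/\ve)\leq1$. By (\ref{mom}), the number
$q:=(1-\Delta)^2+\E R^2$ satisfies $1-3\Delta^2\leq q<1$. By induction, the
functions $m_n(\rho):=\rho^{-2}\E Z_n(\rho)$ are nondecreasing in $n$ and in
$\rho$, and bounded by $1/(1-q)$. Their limit satisfies
\[
m(\rho)=(1-\Delta)^2m((1-\Delta)\rho)+\E\big[R^2(g+m)(R\rho)\big].
\]
Put $\mu:=m(\rho_0)$. If $f\geq0$ is nondecreasing and $0<\gamma\leq1$, then
$I(f(\gamma\,\cdot))\geq I(f)-f(\rho_0)\log(1/\gamma)$. Together with
(\ref{mom}), this yields
\[
I(m)\geq qI(m)+\Delta I(g)-\Delta\mu-3\Delta(1+\mu).
\]
Since $(1-q)I(m)\leq3\Delta^2\mu\log(\rho_0/\ve)\leq\Delta\mu$, we obtain
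$I(g)\leq5\mu+3$. Hence $\mu\geq4\rho_0^{-2}\geq1$.

We claim that $\E Z_n(\rho)^2\leq A\rho^4$ for all $n$ and all $\rho\leq\rho_0$,
where $A:=14\mu^2$. If this holds for $n$, then (\ref{rec}) gives
\begin{align*}
\rho^{-4}\E Z_{n+1}(\rho)^2
&\leq(1-\Delta)^4A+2\mu(1+\mu)\E R^2+(1+2\mu+A)\E R^4\\
&\leq\big((1-\Delta)^4+2\Delta\big)A+14\Delta\mu^2\leq A,
\end{align*}
because $(1-\Delta)^4+2\Delta\leq1-\Delta$. This proves the claim.

Take $n$ with $m_n(\rho_0)\geq\mu/2$, and put $Z:=Z_n(\rho_0)$. Then
$\E Z\geq2$. By the Paley--Zygmund inequality, the event $Z\geq\frac12\E Z$ has
probability at least $(\E Z)^2/(4\E Z^2)\geq1/224$. $\hfill\square$
\medskip

\noindent Proof of Theorem \ref{main}(2): \emph{Step 1: chambers and their
children.} A chamber consists of an abscissa $s$, a bounded open interval $D$
(its door), an open dyadic interval $J\subseteq(0,1)$ of slopes, and a depth
$\rho>0$. Its lines are the $\ell$ with $\ell(s)\in D$ and slope in $J$. Its
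body is the trapezoid swept by these lines for $s\leq t<s+\rho$.

Let $\bar y$ be the midpoint of $D$. Divide $J$ into dyadic intervals
$(a_0,a_0+\eta)$, with $\eta$ so small that $h:=\eta\Delta\rho<|D|/2$. For each
of them put $y_0:=\bar y+a_0\Delta\rho$, and create the following chambers with
abscissa $s':=s+\Delta\rho$.
\begin{itemize}
\item One \emph{main child} has door $(y_0+(1-2\kappa)h,\ y_0+(1-\kappa)h)$,
slopes $(a_0,a_0+\eta)$ and depth $(1-\Delta)\rho$.
\item There are $L$ \emph{side children}. The $i$th has slopes
$(a_0+(i-1)\eta/L,\ a_0+i\eta/L)$ and depth $R_i\rho$. Their doors have
disjoint closures in $(y_0,y_0+\kappa h)$ and are placed in increasing order.
\end{itemize}
Each line of a child satisfies $|\ell(s)-\bar y|<h$, so it is a line of the
parent. Thus the bodies of the children lie in the body of the parent.

These bodies have disjoint closures. Indeed, those belonging to $a_0$ lie
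strictly between the lines through $(s,\bar y)$ with slopes $a_0$ and
$a_0+\eta$. The side children are separated from each other because their doors
and slopes are ordered in the same way. Their height above the lower of the two
lines is at most $\kappa h+(i\eta/L)R_i\rho\leq(1-3\kappa)h$. The height of the
main child is at least $(1-2\kappa)h$.

\emph{Step 2: the target.} For $j\geq1$ put $\rho_j:=4^{-j}$, and take $\Delta$
and $n$ from Lemma \ref{prob} for this depth. Start with the chamber having
abscissa $0$, door $(\rho_j,2\rho_j)$, slopes $(0,1)$ and depth $\rho_j$.
Replace the part of its body in $\{t\geq s'\}$ by the bodies of its children.
Repeat this in every child, for $n$ generations in all. The result $W_j$ is the
interior of a simple polygon together with the initial door. The sets $W_j$ have
disjoint closures and shrink to the origin.

Take a closed regular octagon of side $10$. At the midpoint of each side use
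positively oriented orthonormal coordinates with the $t$-axis pointing inward,
and remove copies of all the $W_j$. The remaining set $\O$ is a closed Jordan
domain. Apart from eight directions, every $v$ is a positive multiple of $(1,a)$
with $0<a<1$ in one of these coordinate systems. On the segment
$\{-1\}\times[-2,2]$ we then have
\[
T_v((-1,y);\O)=\sqrt{1+a^2}\,\big(1+\vartheta_a(y+a)\big),
\]
where $\vartheta_a(b)\in[0,1/4]$ is the first abscissa at which the line $(a,b)$
meets $\O$. It remains to show that $\vartheta_a$ has infinite $\psi$-variation
on $[0,1]$ for almost every $a$.

\emph{Step 3: a lower bound for the variation.} Fix a nondyadic $a\in(0,1)$. The
chambers of $W_j$ that admit the slope $a$ form a binary tree: each one before
the last generation has one main and one side child admitting $a$. Define the
shadow of such a chamber as the set of $b$ for which $(a,b)$ passes through its
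closed door. Shadows are nested along the tree. The shadow of a side child lies
strictly below that of its main sibling.

Let $A$ be a side child in this tree, with abscissa $s_A$ and depth $\rho_A$.
Let $b_A^+$ be the top of its shadow. The upper endpoint of its door belongs to
$\O$, so $\vartheta_a(b_A^+)\leq s_A$. Now follow main children from $A$ to the
last generation, and let $(a,b_A)$ be a line of the chamber reached. A main
child ends at the same abscissa as its parent. Hence
$\vartheta_a(b_A)\geq s_A+\rho_A$.

The intervals $[b_A,b_A^+]$ are pairwise disjoint. If neither of $A,A'$ descends
from the other, their shadows are disjoint. If $A'$ descends from $A$, the path
to $A'$ leaves the chain of main descendants of $A$ through a side child, whose
shadow lies below $b_A$. Intervals from different $W_j$ are disjoint as well.
Consequently,
\[
V_\psi(\vartheta_a)\geq\sum_{j\geq1}Y_j(a),\qquad Y_j(a):=\sum_A\psi(\rho_A),
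\]
where the last sum is over the side children in the tree of $W_j$.

\emph{Step 4: the choice of the meshes.} The type of a chamber consists of the
index $j$ and the word in the letters ``main'' and ``side'' that describes its
ancestry. We process the types in order of $j$, and then of word length. For the
finitely many chambers of one type we use a common mesh $\eta=2^{-k}$. The index
$i$ of the side child admitting $a$ is then given by the binary digits
$k+1,\dots,k+l$ of $a$. Since $k$ may be taken as large as we wish at each
stage, we make all these blocks of digits disjoint.

For $a$ uniform on $(0,1)$, the indices attached to the different types are
therefore independent and uniformly distributed. Hence the $Y_j$ are
independent, and by (\ref{rec}) each $Y_j$ has the law of the corresponding
$Z_n(\rho_j)$. By Lemma \ref{prob} and the second Borel--Cantelli lemma, almost
surely $Y_j\geq1$ for infinitely many $j$. $\hfill\square$

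\section{Fractional Differentiability Properties}

The jump inequality gives the exponent $1/2$ for the mean oscillation of $f_a$,
and by Section 3.2 its power $\lambda^{-2}$ is optimal. Nevertheless, the
exponent $1/2$ can be improved. The reason is that barriers can be rescaled
independently in $t$ and in $y$, so a gain obtained at one step can be iterated.

For a barrier put $\Gamma:=\{(t,\ell)\mid\ell\in\L\cap\mbox{bd}\,E_t\}$. A
\emph{box} of \emph{size} $w$ is a set
$I\times\{\ell\mid\|\ell-\ell_0\|_I\leq w\}$, where $I$ is a nondegenerate
compact interval. Its volume for $dt\,da\,db$ is $4w^2$, whatever the length of
$I$. The box is \emph{admissible} if $\L$ contains every $\ell$ with
$\|\ell-\ell_0\|_I<2w$.

\begin{Lemma}\label{gain} There is an absolute constant $w_0\in(0,1/4)$ with the
following property. For every barrier and every admissible box $Q$ of size $w$,
the set $\Gamma\cap Q$ is covered by finitely many admissible boxes whose sizes
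satisfy
\[
w_0w\leq w_i\leq w/2,\qquad\sum_iw_i^{3/2}\leq\tfrac12w^{3/2}.
\]
\end{Lemma}
Proof: By a change of variables, and by shrinking $\L$, we may assume that
\[
Q=[0,1]\times\{\|\ell\|_{[0,1]}\leq1\},\qquad\L=\{\|\ell\|_{[0,1]}<2\}.
\]
Let $\ve>0$ be a small absolute constant, on which the constants $C$ below do
not depend. Put
\[
r:=\ve^2\exp(-\ve^{-2}),\qquad w_0:=\ve r^2.
\]
By (W), the slopes of the lines of $E_t$ through $(t,y)$ form an open interval.
Let $\alpha(t,y)$ be its length, a lower semicontinuous function. Consider the
lines with $\|\ell\|_{[0,1]}\leq3/2$ and $-1\leq\tau(\ell)\leq2$. Call such a
line \emph{wide} if
\begin{equation}\label{wide}
\alpha\big(\tau(\ell)-\rho,\ \ell(\tau(\ell)-\rho)\big)>\rho/\ve
\quad\mbox{for some }\rho\in[r,\ve^2],
\end{equation}
and \emph{narrow} otherwise.

\emph{Step 1: the narrow lines have measure at most $C\ve$.} Using the variables
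$a$ and $y=\ell(t)$ for fixed $t$, we have
\[
\int_{-2}^2\int_{E_t}\frac{da\,db}{\alpha(t,\ell(t))}\,dt
=\int_{-2}^2\big|\{y\mid\alpha(t,y)>0\}\big|\,dt\leq C.
\]
If we integrate in $t$ first, each narrow line contributes at least
$\int_r^{\ve^2}\ve\,d\rho/\rho=1/\ve$. The assertion follows.

\emph{Step 2: boxes around the wide lines.} Define
\[
Q(s,\ell,\rho):=[s-\rho,s+\rho]\times
\{\ell'\mid\|\ell'-\ell\|_{[s-\rho,s+\rho]}\leq\rho^2/\ve\}.
\]
Dilating an interval about its center by a factor $k\geq1$ multiplies the norm
of a line by at most $k$. It follows that
\begin{equation}\label{engulf}
Q(s',\ell',\rho')\subseteq Q(s,\ell,7\rho)\quad\mbox{if $\rho'\leq2\rho$ and }
Q(s',\ell',\rho')\cap Q(s,\ell,\rho)\neq\emptyset.
\end{equation}
For a wide line $\ell$, fix $\rho=\rho_\ell$ as in (\ref{wide}). Put
$s:=\tau(\ell)$ and $Q_\ell:=Q(s,\ell,5\rho)$. We claim that
\begin{equation}\label{flux}
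\big|\{\ell'\in\L\mid(\tau(\ell'),\ell')\in Q_\ell\}\big|\geq\frac{\rho^3}{64\ve^2}.
\end{equation}

Let $\theta:=\rho/\ve\leq\ve$ and $z:=(s-\rho,\ell(s-\rho))$. By (\ref{wide}),
there is an interval $[a_0-\theta/2,a_0+\theta/2]$, containing the slope of
$\ell$, such that the leftward half-lines from $z$ with these slopes form a
wedge disjoint from $K$. Let $m$ be the line of slope $a_0$ through the point
$(s,\ell(s))\in K$. Then $\tau(m)\leq s$.

Consider any $\ell'$ with $\|\ell'-m\|_{[s,s+\rho]}\leq\theta\rho/8$. Its slope
differs from $a_0$ by at most $\theta/4$, and
\begin{equation}\label{close}
|\ell'(t)-\ell(t)|\leq\theta\rho/8+3\theta|t-s|/4\quad\mbox{for all }t.
\end{equation}
In particular $\ell'\in\L$, and $\ell'$ passes within vertical distance
$\theta\rho$ of $z$. At the abscissa $s-\rho-u$ with $u\geq4\rho$, its vertical
distance from the axis of the wedge is at most
$\theta\rho+\theta u/4\leq\theta u/2$. Hence $\tau(\ell')>s-5\rho$. By Lemma
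\ref{bow}, a set of such lines of measure at least $\theta^2\rho/64$ also has
$\tau(\ell')\leq s+\rho$. Together with (\ref{close}), this proves (\ref{flux}).

The greedy selection of the Vitali covering lemma, combined with (\ref{engulf}),
gives disjoint boxes $Q_{\ell_i}$ such that the boxes
$Q(\tau(\ell_i),\ell_i,35\rho_{\ell_i})$ cover every $Q_\ell$. The sets in
(\ref{flux}) for the selected boxes are disjoint subsets of $\L$. The selected
family is therefore finite, and $\sum_i\rho_{\ell_i}^3\leq C\ve^2$. The sizes
$w_i=(35\rho_{\ell_i})^2/\ve$ of the enlarged boxes satisfy
\[
\sum_iw_i^{3/2}\leq C\ve^{1/2}.
\]

\emph{Step 3: the rest of $\Gamma\cap Q$.} Put $t_j:=jr$ and
$I_j:=[t_j,t_{j+1}]$. For each $j$, tile the space of lines by squares of side
$w_0$ in the $I_j$-coordinates. Call a pair $(j,\Sigma)$, where $\Sigma$ is such
a square, \emph{used} if there is a point $(t,\ell)\in\Gamma\cap Q$, lying in
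none of the boxes $Q_{\ell'}$, with $t_{j+1}<t\leq t_{j+2}$ and $\ell\in\Sigma$.
The set $I_{j+1}\times\Sigma$ lies in a box over $I_{j+1}$ of size $2w_0$,
centered at the center of $\Sigma$. We show that at most $C/(rw_0)$ pairs are
used.

Fix a used pair and a corresponding point $(t,\ell)$. Then $\tau(\ell)\leq t$,
and $\ell$ lies in the closure of $F_{I_j}$ by Proposition \ref{cells}(1). Let
$\Sigma^*$ be the square concentric with $\Sigma$ of side $20w_0$.

If $\Sigma^*\not\subseteq F_{I_j}$, then $\Sigma^*$ meets the boundary of a cell
of $I_j$. By Proposition \ref{cells}(3), this happens for at most $C/w_0$
squares for each of the at most $C/r$ relevant values of $j$.

Suppose instead that $\Sigma^*\subseteq F_{I_j}\subseteq E_{t_j}$. The lines
$\ell'$ with $\|\ell'-\ell\|_{[t,t+r]}\leq w_0$ satisfy
$\|\ell'-\ell\|_{I_j}\leq5w_0$ and $\|\ell'\|_{[0,1]}\leq3/2$. In particular,
they lie in $\Sigma^*$. By Lemma \ref{bow}, a set of them of measure at least
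$w_0^2/r$ has $t_j<\tau(\ell')\leq t+r$. No line of this set is wide. Otherwise,
with $\rho:=\rho_{\ell'}\geq r$, we would have $|t-\tau(\ell')|\leq2r\leq5\rho$
and
\[
\|\ell-\ell'\|_{[\tau(\ell')-5\rho,\,\tau(\ell')+5\rho]}
\leq15w_0\rho/r\leq25\rho^2/\ve,
\]
so that $(t,\ell)\in Q_{\ell'}$. Thus $\Sigma^*$ contains narrow lines with
$t_j<\tau\leq t_{j+3}$ of total measure at least $w_0^2/r$. A given line occurs
in this way for at most $C$ pairs. By Step 1, the number of pairs of this second
kind is at most $C\ve r/w_0^2=C/(rw_0)$.

The boxes of Step 3 therefore contribute at most $Cw_0^{1/2}/r=C\ve^{1/2}$ to
the sum in the statement. Every box constructed in Steps 2 and 3 has size
between $w_0$ and $C\ve^3$. It lies over an interval $I\subseteq[-2,3]$, its
size is at most $C\ve|I|$, and its central line has norm at most $3/2$ on
$[0,1]$. For small $\ve$ all these boxes are admissible, and the required
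inequalities hold. $\hfill\square$
\medskip

Define $c\in(0,1/4)$ by $w_0^{-2c}=2$. This is the constant $c$ in the rest of
the paper.

\begin{Proposition}\label{osc} For a standard barrier and $0<\delta\leq1/4$, put
\[
O_\delta(a):=\int_{-1/2}^{1/2}\osc(f_a;[b-\delta,b+\delta])\,db.
\]
Then $\int_{-1/2}^{1/2}O_\delta(a)\,da\leq C_M\delta^{1/2+2c}$.
\end{Proposition}
Proof: Put $\sigma:=3/2-2c$. By the choice of $c$, the boxes in Lemma \ref{gain}
satisfy $\sum_iw_i^\sigma\leq w^\sigma$. Cover $[-1,M]\times[-3/4,3/4]^2$ by
$C_M$ admissible boxes of size $1/(100M)$ over intervals of length $1$. We may
assume that $\delta<1/(100M)$. Apply the lemma repeatedly to every box whose
size exceeds $\delta$. The process stops, and it never increases the sum of the
$\sigma$th powers of the sizes. The final sizes lie in $[w_0\delta,\delta]$, so
there are at most $C_M\delta^{-\sigma}$ final boxes.

Suppose that $t$ lies strictly between the infimum and the supremum of $f_a$ on
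$[b-\delta,b+\delta]$. The segment $\{a\}\times[b-\delta,b+\delta]$ then meets
both $E_t$ and its complement, so it meets $\mbox{bd}\,E_t$. Hence $(t,a,b)$
lies in one of the final boxes with its size increased by $\delta$. Each such
box has volume at most $16\delta^2$. By Fubini's theorem, the integral is at
most $C_M\delta^{2-\sigma}$. $\hfill\square$

\begin{Theorem}\label{sob} Let $\O$ have finitely many components. For almost
every $v\in S^1$ and all $M>0$,
\[
T_v^M(\cdot;\O)\in W^{1/2+c,1}_{\rm loc}(\R^2\setminus\O).
\]
More precisely, if $\O$ has $k$ components and misses the closed ball
$\B(x_0;30\rho)$, then for $|h|\leq\rho$,
\begin{equation}\label{besov}
\int_{S^1}\int_{\B(x_0;\rho)}|T_v^M(x+h;\O)-T_v^M(x;\O)|\,dx\,dv
\leq C_{M,\rho}\,k\,|h|^{1/2+2c}.
\end{equation}
\end{Theorem}
Proof: Every orthogonal coordinate system with origin $x_0$ and unit of length
$10\rho$ is a chart. The ranges (\ref{range}) of seven such charts cover
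$\B(x_0;2\rho)\times S^1$. By (\ref{rep}), the integrand is bounded by a
constant times the sum of $|h|$ and the absolute increments of the $2k$
functions $f_a^i(y-at)$ and $\chi_a^i(y-at)$. The first $k$ increments are
estimated by Proposition \ref{osc}. Each of the others has integral at most
$C_\rho|h|$. This proves (\ref{besov}).

Multiply (\ref{besov}) by $|h|^{-5/2-c}$ and integrate over $|h|\leq\rho$. The
result is finite. Using countably many balls and integer $M$, we obtain the
first assertion. $\hfill\square$
\medskip

The constant in (\ref{besov}) does not depend on the shape of the target, so the
estimate can be integrated over plane sections.

\begin{Corollary}\label{high} Let $\O\subseteq\R^n$ be closed. Suppose that the
number of components of $\O\cap H$ has a locally integrable majorant $k(H)$ on
the space of two-dimensional affine planes $H$, with its invariant measure. Then
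$T_v^M(\cdot;\O)\in W^{1/2+c,1}_{\rm loc}(\R^n\setminus\O)$ for almost every
$v\in S^{n-1}$ and all $M>0$.
\end{Corollary}
Proof: Let $\B(x_0;31\rho)$ miss $\O$. Two independent uniform vectors
$v,e\in S^{n-1}$ span a uniformly distributed plane $H_0$. Given $H_0$, their
joint density on its unit circle is proportional to
$|\sin\angle(v,e)|^{n-2}$, which is bounded. Applying (\ref{besov}) in each
translate of $H_0$ gives, for $\delta\leq\rho$,
\[
\iint\int_{\B(x_0;\rho)}|T_v^M(x+\delta e)-T_v^M(x)|\,dx\,de\,dv
\leq C_{n,M,\rho}\,\delta^{1/2+2c}\int k(H)\,dH.
\]
The last integral is over the planes meeting $\B(x_0;\rho)$, and it is finite.
Multiply by $\delta^{-3/2-c}$ and integrate over $0<\delta\leq\rho$.
$\hfill\square$

\section{Applications to visibility and location problems}

For a standard barrier and $|a|<1/2$, consider the set of first hits
\[
X_a:=\{(\tau(\ell),\ell(\tau(\ell)))\mid\ell=(a,b),\ |b|<1/2,\ \tau(\ell)\leq M\}.
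\]
We first show that the sets seen from two different directions can be close only
along a one-dimensional set.

\begin{Lemma}\label{two} Let $a<a'$. The number of dyadic squares of side
$\delta\leq1$ that meet both $X_a$ and $X_{a'}$ is at most $C/(\delta(a'-a))$.
\end{Lemma}
Proof: Use the coordinates $\xi:=y-at$ and $\zeta:=a't-y$, so that
$\xi+\zeta=(a'-a)t$. Each square being counted lies in a block
\[
\{i\delta\leq\xi<(i+3)\delta,\ \ j\delta\leq\zeta<(j+3)\delta\}
\]
with integers $|i|,|j|\leq C/\delta$. Mark one such pair $(i,j)$ for each square.
A block has area $9\delta^2/(a'-a)$, so it suffices to prove that there are at
most $C/\delta$ marks. We may restrict attention to one residue class of $(i,j)$
modulo $3$.

There are no three marks $(i_0,j_0)$, $(i,j_1)$, $(i_2,j)$ with $i_0<i<i_2$ and
$j_0<j<j_1$. Indeed, take $(\xi_1,\zeta_1)\in X_a$ in the block $(i,j_1)$ and
$(\xi_2,\zeta_2)\in X_{a'}$ in the block $(i_2,j)$. The lines $\xi=\xi_1$ and
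$\zeta=\zeta_2$ cross before either reaches $K$. By (W), the quadrant
$\{\xi\leq\xi_1,\ \zeta\leq\zeta_2\}$ misses $K$. But this quadrant contains the
block $(i_0,j_0)$, which meets $K$.

Consequently, every mark is the highest in its column, or the rightmost in its
row, or the lowest on its diagonal $\{i-j=\mbox{const}\}$. There are at most
$C/\delta$ marks of each kind. $\hfill\square$
\medskip

For $x\notin\O$, the part of $\O$ visible from $x$ is
\[
\Vis^x(\O):=\{\Pi_v(x;\O)\mid v\in S^1,\ T_v(x;\O)<\infty\}.
\]

\begin{Theorem}\label{vis} Let $\O$ have finitely many components, and put
\[
\beta:=\min\Big\{\frac{1+\dim\O}{2},\ \frac32-c\Big\}.
\]
{\rm(1)} For almost every $v\in S^1$, one has $\dim\Vis_v(\O)\leq\beta$.\\[1ex]
{\rm(2)} On every straight line in $\R^2$, almost every point $x\notin\O$
satisfies $\dim\Vis^x(\O)\leq\beta$.
\end{Theorem}
Proof: We first show that, for any standard barrier and any set $A\subseteq\R^2$,
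\begin{equation}\label{dimX}
\dim(A\cap X_a)\leq\min\Big\{\frac{1+\dim A}2,\ \frac32-c\Big\}
\quad\mbox{for almost every }a.
\end{equation}

The set $X_a$ is a linear image of a part of the graph of $f_a$ over
$(-1/2,1/2)$. For $\delta=2^{-k}\leq1/4$, this graph is covered by at most
$C\delta^{-1}+C\delta^{-2}O_\delta(a)$ squares of side $\delta$. By Proposition
\ref{osc}, the series $\sum_k2^{k(1/2+c)}O_{2^{-k}}(a)$ converges for almost
every $a$. For such $a$, even the upper box dimension of $X_a$ is at most
$3/2-c$.

Now let $d'>\dim A$ and $\sigma>(1+d')/2$. For a dyadic square $\Sigma$, let
$J_\Sigma$ be the set of $a$ for which $X_a$ meets $\Sigma$. This set is a
projection of a Borel set, so it is Lebesgue measurable. All the $X_a$ lie in a
bounded set depending only on $M$. Summing over squares of side $\delta\leq1/2$
and using Lemma \ref{two}, we get
\[
\sum_\Sigma|J_\Sigma|^2\leq C_M\iint
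\min\Big\{\frac1{\delta^2},\frac1{\delta|a-a'|}\Big\}\,da\,da'
\leq\frac{C_M}{\delta}\log\frac1\delta.
\]
Given $\delta_0\leq1/2$, cover $A$ by a family $\mathcal F$ of dyadic squares
with sides $\delta_\Sigma\leq\delta_0$ and $\sum\delta_\Sigma^{d'}\leq1$. At
most $\delta^{-d'}$ of them have side $\delta$. The Cauchy--Schwarz inequality
gives
\[
\int\sum_{\Sigma\in\mathcal F,\ a\in J_\Sigma}\delta_\Sigma^\sigma\,da
\leq C_M\sum_{\delta=2^{-k}\leq\delta_0}
\delta^{\sigma-(1+d')/2}\Big(\log\frac1\delta\Big)^{1/2}.
\]
The right side tends to $0$ with $\delta_0$. By Fatou's lemma, $A\cap X_a$ has
zero $\sigma$-dimensional Hausdorff measure for almost every $a$. This proves
(\ref{dimX}).

A first hit on $\O$ is a first hit on one of its components, so we may assume
that $\O$ is connected. Assertion (1) follows from (\ref{dimX}) with $A=\O$,
applied to the barriers of Proposition \ref{chart}(1) in countably many charts.

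For (2), consider the pairs $(x,v)$ with $x\notin\O$ on the given line and $v$
not parallel to it. They are covered by countably many charts in which the given
line is $\{t=0\}$. In each chart, apply (\ref{dimX}) to the barrier of
Proposition \ref{chart}(3), with $A=P(\O\cap\{t\geq1\})$. The diffeomorphism $P$
maps the points of $\O$ seen from $x=(0,b)$ with slopes in $(-1/2,1/2)$ into the
set $A\cap X_{-b}$ for this barrier, and it preserves dimension. The two omitted
directions contribute at most two points. $\hfill\square$
\medskip

We finally return to the location objective (\ref{loc}).

\begin{Corollary} Let each of $\O_1,\dots,\O_n$ have finitely many components,
and put $G:=\R^2\setminus\bigcup_i\O_i$. For almost every
$(v_1,\dots,v_n)\in(S^1)^n$, the following hold.\\[1ex]
{\rm(1)} Every truncation $\min\{S,M\}$ belongs to $W^{1/2+c,1}_{\rm loc}(G)$
and has finite $p$-variation on the compact segments in $G$ for all $p>2$.\\
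{\rm(2)} The function $S:G\to[0,\infty]$ is continuous at every point outside
countably many straight lines, each parallel to one of the $v_i$.
\end{Corollary}
Proof: We have $\min\{S,M\}=\min\{\sum_iT_{v_i}^M(\cdot;\O_i),M\}$. Thus (1)
follows from Theorem \ref{sob} and from Theorem \ref{main}(1), applied to a
sequence of exponents decreasing to $2$. A function of finite $p$-variation has
one-sided limits everywhere, and hence only countably many discontinuities. For
almost every $a$ this applies to the functions $f_a^i$ in (\ref{rep}), which
gives (2). $\hfill\square$

\begin{Remark}{\rm Theorem \ref{main} is optimal, but we make no such claim for
Theorems \ref{sob} and \ref{vis}. The constant $c$ supplied by Lemma \ref{gain}
is effective but very small, and we have not determined its best value. Theorem
\ref{vis} is an upper bound. It does not decide whether almost all visible parts
of a continuum have dimension at most $1$, the question posed in
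\cite[Problem 1(a)]{o2}.}
\end{Remark}

\end{document}
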